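\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[left=0.75in,right=0.75in,top=0.95in]{geometry}
\usepackage{mathptmx,microtype,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\X}{\mathcal X_k}
\newcommand{\Y}{\mathcal Y_n}
\newcommand{\iid}{\stackrel{\textnormal{iid}}{\sim}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Hnull}{\textnormal{H}_0}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{example*}{Example}

\title{A Chernoff--Savage theorem beyond the Gaussian model\\ through log-concave scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A parametric model generates two tests for a shift between two samples: its likelihood-ratio test, and an exact rank test whose weights are the model's scores. The two are equally efficient when the model is correct. When it is wrong, Chernoff and Savage showed that ranks win if the model is Gaussian, and Mikulski showed that no other regular location family has this property. We prove that the phenomenon nevertheless extends to every model whose score has a log-concave distribution, including the logistic and Weibull models behind the Wilcoxon and log-rank tests. If the likelihood-ratio statistic has null limit $\kappa\chi^2_1$ under the true distribution, then the Pitman efficiency of the rank test is at least $27\kappa/(2+\kappa)^3$, and so at least $1$ whenever Wilks' theorem holds. Under every true distribution, the usual $5\%$ likelihood-ratio test therefore either exceeds its level asymptotically, or has no more local power than the rank test until the power of the latter reaches $94.9\%$. For working models with independent components and data with arbitrary dependence, the bound holds in every dimension for the geometric mean efficiency, with ranks computed by sorting alone. Log-concavity is sharp within the gamma family. We also exhibit an infinite-dimensional class of non-Gaussian location-scale models in which ranks win regardless of $\kappa$.
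\end{abstract}

\section*{Introduction}

Suppose that two samples $\X=\{X_1,\dots,X_k\}\iid F$ and $\Y=\{Y_1,\dots,Y_n\}\iid G$ in $\R^d$ are to be compared for a shift. The analyst has in mind a working model $\mathcal P=\{p_\eta(\cdot-\mu)\}$, where $\eta$ collects any scale, shape or dependence parameters common to both samples. The standard procedure computes
\begin{equation*}
\lambda_{\mathcal P}=\frac{\max_{\mu_1,\mu_2,\eta}\prod_i p_\eta(X_i-\mu_1)\prod_j p_\eta(Y_j-\mu_2)}{\max_{\mu,\eta}\prod_i p_\eta(X_i-\mu)\prod_j p_\eta(Y_j-\mu)}
\end{equation*}
and refers $2\log\lambda_{\mathcal P}$ to a $\chi^2_d$ distribution, as Wilks' theorem prescribes. If $F=G$ lies outside $\mathcal P$, the limit is instead a weighted sum of $\chi^2_1$ variables \cite{FS77,Ken82,Whi82}, and the test may exceed its level. Erdmann-Pham \cite{EP22} proposed to fit $\mathcal P$ to the pooled sample and use the fitted scores as the weights of a linear rank statistic. The resulting test is exact, and has Pitman efficiency $1$ relative to $\lambda_{\mathcal P}$ inside $\mathcal P$. That paper concludes by recommending it as superior to the likelihood-ratio test. However, the reason to use ranks is the suspicion that $F\notin\mathcal P$, and for this case \cite{EP22} gives a limit distribution but no general comparison of power. This article supplies the comparison.

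For one model the answer is classical. If $\mathcal P$ is Gaussian, then $\lambda_{\mathcal P}$ gives the $t$-test and its rank analogue is van der Waerden's test. Chernoff and Savage \cite{CS58} proved that the latter is at least as efficient under every $F$, following the bound $108/125$ of Hodges and Lehmann \cite{HL56} for Wilcoxon's test; a short proof is in \cite{GW68}. Whether other models behave likewise was taken up by Mikulski \cite{Mik63}, whose answer was negative: under regularity conditions, the Gaussian is the only location family whose rank test is always as efficient as its likelihood test. Later extensions of the theorem have typically kept a Gaussian procedure as the competitor \cite{HP02,Pai06,HP08}. The non-Gaussian comparisons we know of set rank procedures against linear combinations of order statistics \cite{Sch74} or against one another \cite{HSV13}, or compare worst cases over a neighborhood rather than performance at each $F$ \cite{Hub81,Col83}.

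In several dimensions, optimal transport provides distribution-free ranks \cite{Hal21}. Deb, Bhattacharya and Sen \cite{DBS21} proved Chernoff--Savage bounds for them, again for Gaussian weights against Hotelling's $T^2$, when $F$ is elliptical or built from independent components. The ranks of \cite{EP22} are much cheaper, as they require only repeated sorting, but no efficiency bound under misspecification appears to be available for them.

We show that the Chernoff--Savage theorem follows from two properties of the Gaussian model, and that neither is peculiar to it. The first is that its score has a log-concave distribution. The second is that its likelihood ratio obeys Wilks' theorem at the true $F$. Any model with the first property loses to its own rank test at every $F\notin\mathcal P$ where it has the second. Where Wilks' theorem fails, the efficiency of ranks is bounded below by a universal function of the size of the failure (Theorem \ref{thm:main}). It follows that over the customary range of powers a likelihood-ratio test cannot be both valid and better than its rank analogue (Corollary \ref{cor:dichotomy}). Theorem \ref{thm:multi} carries the bound to the multivariate ranks of \cite{EP22}.

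\section*{Likelihood ratios and linear rank statistics under misspecification}

Throughout, $N=k+n\to\infty$ and $k/N\to\alpha\in(0,1)$. The true distribution $F$ has a density $f$ of finite Fisher information, meaning $\sqrt f\in H^1(\R^d)$, with score $s=-\nabla f/f$. We test $\Hnull:F=G$ against $G=F(\cdot-\theta/\sqrt N)$, and put $\vartheta=\sqrt{\alpha(1-\alpha)}\,\theta$. The pooled observations are $Z_1,\dots,Z_N$, and the contrasts $c_i=\sqrt{N/(kn)}\,(\mathbf 1\{Z_i\in\Y\}-n/N)$ satisfy $\sum c_i=0$ and $\sum c_i^2=1$. By Le Cam's third lemma \cite[Chapters 6--7]{vdV98}, every centered, vector-valued $g\in L^2(F)$ has
\begin{equation}
\sum_i c_i\,g(Z_i)\longrightarrow\mathcal N\big(\E_F[g\otimes s]\,\vartheta,\ \E_F[g\otimes g]\big),
\label{eq:lecam}
\end{equation}
and by contiguity, terms that are $o_{\Hnull}(1)$ remain negligible under the alternative.

All statements about tests are made under the usual regularity of a misspecified likelihood, in the following form. Under $\Hnull$, the fit of $\mathcal P$ to the pooled sample converges in probability to some $p\in\mathcal P$. Its location score $z=-\nabla\log p$ has $\E_Fz=0$, the matrices $A=\E_F\nabla z$ and $C=\E_F[z\otimes z]$ are finite and positive definite, and
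\begin{equation}
2\log\lambda_{\mathcal P}=\langle S,A^{-1}S\rangle+o_{\Hnull}(1),\qquad S=\sum_ic_i\,z(Z_i).
\label{eq:expansion}
\end{equation}
This is the standard quadratic expansion \cite{Ken82,Whi82}; the common parameters drop out because $\sum c_i=0$. We also assume that the weight function $w$ defined below depends continuously in $L^2$ on the parameters. The inequalities themselves concern integrals, and do not use \eqref{eq:expansion}.

Let $d=1$ for now. Let $p$ be positive and twice continuously differentiable, with distribution function $P$, with $z'>0$ and with $I=\E_Pz^2<\infty$. Its effective score is $w=z\circ P^{-1}$, and $\hat w$ denotes that of the fitted density. With $r_i$ the rank of $Z_i$, the adaptive rank statistic is
\begin{equation*}
T=\sum_ic_i\;N\!\int_{(r_i-1)/N}^{r_i/N}\hat w .
\end{equation*}
(We average $\hat w$ over cells, rather than evaluate it on a grid, since it may be unbounded.) Given the fit, the null distribution of $T$ does not depend on $F$, and so supplies exact critical values. Moreover $T=\sum c_i\,w\circ F(Z_i)+o_{\Hnull}(1)$. This is classical \cite{HS67}, and is the case $d=1$ of Theorem \ref{thm:sorting} below.

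We will repeatedly integrate by parts as follows. Let $\phi\ge0$ be absolutely continuous on an interval, vanish at both ends, and have $\phi'\in L^1$. If $g$ is continuous and non-decreasing with $g\phi'\in L^1$, then
\begin{equation}
-\int g\,\phi'=\int\phi\dd g .
\label{eq:parts}
\end{equation}
For bounded $g$ this is immediate. In general, truncate $g$, and use dominated convergence on the left and monotone convergence on the right. Taking $\phi=p$ gives $\E_Pz'=I$. Taking $\phi=f$ gives the second expressions for $a$ and $b$ in
\begin{equation*}
v=\E_Fz^2,\qquad a=\E_F[zs]=\E_Fz',\qquad b=\E_F[(w\circ F)\,s]=\int w'(F)f^2 .
\end{equation*}
With $W$ a standard normal variable, \eqref{eq:lecam} and \eqref{eq:expansion} now yield
\begin{equation}
2\log\lambda_{\mathcal P}\longrightarrow\big(\sqrt a\,\vartheta+\sqrt\kappa\,W\big)^2,\qquad \frac{T^2}{I}\longrightarrow\Big(\frac{b\,\vartheta}{\sqrt I}+W\Big)^2,\qquad\text{where }\kappa=\frac va .
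\label{eq:limits}
\end{equation}
Wilks' theorem thus holds at $F$ exactly if $\kappa=1$. The likelihood-ratio test is asymptotically conservative if $\kappa<1$, and invalid if $\kappa>1$. It can be recalibrated by dividing by an estimate of $\kappa$, and the Pitman efficiency of the rank test relative to the recalibrated test is
\begin{equation*}
e=\frac{b^2/I}{a^2/v}.
\end{equation*}
The numbers $\kappa$ and $e$ are the subject of three questions.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Can a likelihood-ratio test be both valid and better than its rank analogue?} Validity is governed by $\kappa$ and efficiency by $e$, so this asks whether one constrains the other.
\item \textbf{Does the answer persist for multivariate samples?} The sorting ranks of \cite{EP22} treat the coordinates in a fixed order, and might pay for their speed in power.
\item \textbf{What remains once the likelihood ratio is recalibrated?} Then only $e$ matters, and Mikulski's theorem suggests that $e\ge1$ for all $F$ requires a Gaussian model.
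\end{enumerate}
The next three sections take them up in this order.

\section*{Extension of the Chernoff--Savage bound to non-Gaussian models}

We say that $p$ has a \emph{log-concave score} if $z'>0$ and the random variable $z(X)$, $X\sim p$, has a log-concave density $\nu$. The effective score $w$ is the quantile function of $\nu$. Hence $h=1/w'=\nu\circ w$ has derivative $(\log\nu)'\circ w$, and the condition says that $h$ is concave on $(0,1)$ \cite{Bob96}. The following models qualify, the last three being the Weibull, gamma and generalized $F$ \cite{Pre75} models on the logarithmic scale.
\begin{center}
\begin{tabular}{lll}
$p(x)$ proportional to & law of the score & rank test\\ \hline
$e^{-x^2/2}$ & Gaussian & van der Waerden\\
$e^x/(1+e^x)^2$ & uniform & Wilcoxon\\
$\exp(x-e^x)$ & exponential & Savage (log-rank)\\
$\exp(\beta x-e^x)$, $\beta\ge1$ & gamma & gamma scores\\
$e^{\beta_1x}/(1+e^x)^{\beta_1+\beta_2}$, $\beta_1,\beta_2\ge1$ & beta & beta scores
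\end{tabular}
\end{center}
In fact every centered log-concave density $\nu$ occurs, with $P$ recovered from $(P^{-1})'(u)=1/\int_u^1w$.

\begin{theorem}
Let $p$ have a log-concave score, and let $F$ have finite Fisher information and $v<\infty$. Then
\begin{enumerate}[label=(\alph*)]
\item $2a+v-I>0$ and $\displaystyle b\ge\frac{2a^2}{2a+v-I}$.
\item $\displaystyle e\ge\frac{27\kappa}{(2+\kappa)^3}$.
\item If $\E_Fz=0$ and $\kappa=1$, then $e\ge1$, with equality only for $F=P$.
\end{enumerate}
\label{thm:main}
\end{theorem}

\begin{proof}
(a) Set $h(0)=h(1)=0$, which keeps $h$ concave on $[0,1]$. The numbers $a$ and $b$ are finite, being inner products in $L^2(F)$, and positive. The Cauchy--Schwarz inequality on the interval $\{0<F<1\}$ gives
\begin{equation}
a^2=\Big(\int z'f\Big)^2\le\int\frac{f^2}{h(F)}\int (z')^2h(F)=b\int(z')^2h(F).
\label{eq:cs}
\end{equation}
It therefore suffices to prove
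\begin{equation}
\int(z')^2h(F)\le a+\frac{v-I}2 .
\label{eq:key}
\end{equation}
From $z=w\circ P$ we have $z'=p/h(P)$. This function is locally Lipschitz, and differentiating it gives $z''=-zz'-(z')^2h'(P)$ almost everywhere. In other words, the positive function $m=z'+z^2/2$ satisfies
\begin{equation*}
m'=-(z')^2h'(P),\qquad\E_Fm=a+\frac v2,\qquad\E_Pm=\frac{3I}2 .
\end{equation*}
By concavity $h(F)\le h(P)+h'(P)(F-P)$, so that $(z')^2h(F)\le z'p-m'\,(F-P)$. Integration over $[x_-,x_+]$ yields
\begin{equation*}
\int_{x_-}^{x_+}(z')^2h(F)\le\int_{x_-}^{x_+}z'p+\int_{x_-}^{x_+}m\,(f-p)-\Big[m\,(F-P)\Big]_{x_-}^{x_+}.
\end{equation*}
To remove the boundary terms, let $\tau=(1-F)+(1-P)\ge|F-P|$. If $m\tau\ge\epsilon>0$ on some half-line $[x_0,\infty)$, then $\int m\,(f+p)\ge\epsilon\int_{x_0}^\infty(-\tau'/\tau)=\infty$, which is false. So $m\,(F-P)\to0$ along some sequence $x_+\to\infty$, and likewise along some sequence $x_-\to-\infty$. Along these sequences the right-hand side tends to $I+(a+v/2)-3I/2$, which proves \eqref{eq:key}.

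(b) Apply the inequality of arithmetic and geometric means to $I$ and two copies of $(2a+v-I)/2$. These sum to $2a+v$, so (a) gives
\begin{equation}
\frac{b^2}I\ge\frac{a^4}{I\,\big((2a+v-I)/2\big)^2}\ge\frac{27a^4}{(2a+v)^3}=\frac{27a}{(2+\kappa)^3}.
\label{eq:efficacy}
\end{equation}
Now divide by $a^2/v=a/\kappa$.

(c) The bound is (b) at $\kappa=1$. If $e=1$, equality in \eqref{eq:efficacy} forces $I=a=v$, as well as equality in \eqref{eq:cs}. The latter means that $(w\circ F)'=f/h(F)=tz'$ on $\{0<F<1\}$ for a constant $t>0$. Both $w\circ F$ and $z$ are centered under $F$, with variances $I$ and $v$. Hence $w\circ F=z=w\circ P$ on this interval, and $F=P$.
\end{proof}

For the Gaussian model with fitted variance, $\kappa=1$ at every $F$, and (c) is the theorem of Chernoff and Savage. The bound in (b) is flat at $\kappa=1$, so that it remains informative when Wilks' theorem is only roughly correct: it is at least $0.95$ for $\kappa\in[2/3,7/5]$, and at least $108/125$ for $\kappa\in[1/2,9/5]$.

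\begin{remark}
Concavity of $1/w'$ makes $F\mapsto\int w'(F)f^2$ convex. This is the classical route to the minimax property of certain rank estimators (see \cite[Section 4.7]{Hub81} and \cite{Col83}), and part (a) is a close relative of the tangent inequality for that functional at $P$. What matters here is that the tangent depends on $F$ only through $a$ and $v$, the same two numbers that govern the misspecified likelihood ratio.
\end{remark}

The efficiency $e$ grants the likelihood-ratio test a recalibration. Against the test as it is usually run, with $\chi^2_1$ critical values, the comparison is more one-sided.

\begin{corollary}
Let the limiting fit $p$ have a log-concave score. Let $\pi_{\rm rank}(\theta)$ and $\pi_{\rm lik}(\theta)$ be the limiting powers of the rank test and of the usual likelihood-ratio test, both at nominal level $2\Phi(-\zeta)$, $\zeta>0$. For every $F$, either $\pi_{\rm lik}(0)$ exceeds the nominal level, or
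\begin{equation*}
\pi_{\rm rank}(\theta)\ge\min\big\{\pi_{\rm lik}(\theta),\ \Phi(\zeta_*)\big\}\quad\text{for all }\theta,\qquad\text{where }\zeta_*=\big(\sqrt{27/8}-1\big)\zeta .
\end{equation*}
The cap $\Phi(\zeta_*)$ exceeds $0.949$ at level $5\%$, and $0.984$ at level $1\%$.
\label{cor:dichotomy}
\end{corollary}

\begin{proof}
The first case occurs if $\kappa>1$, so let $\sigma=\sqrt\kappa\le1$. Put $\delta=\sqrt a\,|\vartheta|$ and $\gamma(t)=(3/(2+t^2))^{3/2}$, and note that $1\le\gamma(\sigma)\le1/\sigma$. By \eqref{eq:limits} and \eqref{eq:efficacy},
\begin{equation*}
\pi_{\rm lik}=\Phi\Big(\frac{\delta-\zeta}\sigma\Big)+\Phi\Big(\frac{-\delta-\zeta}\sigma\Big),\qquad
\pi_{\rm rank}\ge\Phi\big(\gamma(\sigma)\delta-\zeta\big)+\Phi\big(-\gamma(\sigma)\delta-\zeta\big).
\end{equation*}
The second term for the rank test is at least the second term of $\pi_{\rm lik}$. With $q=(\delta-\zeta)/\sigma$, it thus suffices to show that $\gamma(\sigma)\delta\ge\zeta+\min\{q,\zeta_*\}$.

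If $q\le0$, then $\gamma(\sigma)\delta\ge\delta=\zeta+\sigma q\ge\zeta+q$. If $0<q\le\zeta_*$, consider $t\mapsto\gamma(t)(\zeta+tq)$, which is log-concave on $[0,1]$. It equals $\zeta+\zeta_*$ at $t=0$ and $\zeta+q$ at $t=1$, so its value $\gamma(\sigma)\delta$ at $t=\sigma$ is at least $\zeta+q$. The case $q>\zeta_*$ follows from $q=\zeta_*$ by monotonicity in $\delta$.
\end{proof}

Theorem \ref{thm:main} does not depend on how $\eta$ is fitted. One can therefore enforce Wilks' theorem by choosing a scale or shape parameter to solve $\E_Fz'=\E_Fz^2$, and the rank test then dominates outright.

\begin{example*}[Wilcoxon and log-rank tests]
In the logistic model $z(x)=\tanh(x/2)$ and $z'=(1-z^2)/2$, so the equation reads $\E_Fz^2=1/3$. This is Huber's Proposal 2 for the scale \cite{Hub81}, and it has a solution for every continuous $F$. Wilcoxon's test is thus strictly more efficient than the logistic likelihood test with this scale, under every non-logistic $F$. In the Weibull model for positive data, the equation selects the shape $\gamma$ for which $X^\gamma$ has coefficient of variation $1$. Whenever there is such a $\gamma$, the log-rank test is strictly more efficient against $Y\sim e^{\theta/\sqrt N}X$ than the Weibull likelihood test with that shape, unless the data are Weibull.
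\end{example*}

\begin{example*}[Fold changes]
Let positive data have coefficient of variation $\beta^{-1/2}$, and consider again $Y\sim e^{\theta/\sqrt N}X$. Rescale the data to have mean and variance $\beta$. The gamma model of shape $\beta$ has $z(x)=e^x-\beta$ on the logarithmic scale, so $a=v=\beta$, and its likelihood test is asymptotically the $t$-test on the raw data. Hence, for every $F$ with coefficient of variation at most $1$, the rank test with gamma scores of the matching shape is at least as efficient as the $t$-test. Theorem \ref{thm:sharp} shows that the threshold $1$ is exact.
\end{example*}

\section*{Extension to multivariate sample spaces}

For $d>1$ we consider working models
\begin{equation}
p_\eta(x)=\prod_{j=1}^dp_{j,\eta}\big((L_\eta x)_j\big),
\label{eq:model}
\end{equation}
where $L_\eta$ is lower triangular with unit diagonal. These are the recursive linear models with independent errors, and they include the Gaussian model with unknown covariance. No such structure is assumed of $F$. Let $w_j$ and $I_j$ be the effective score and information of the $j$-th factor of the limiting fit. Up to an invertible linear map, which does not affect the test, the effective score of \cite{EP22} is $w(u)=(w_1(u_1),\dots,w_d(u_d))$, and $H=\int w\otimes w=\operatorname{diag}(I_j)$.

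We use the sorting ranks of \cite[Theorem 6]{EP22}, written for general $N$. Let $M=\lfloor N^{1/d}\rfloor$, and start with the pooled sample as a single cell. At stage $j<d$, sort each cell by the $j$-th coordinate and cut it into $M$ consecutive cells, of prescribed sizes differing by at most one. At stage $d$, sort by the last coordinate and cut into singletons. Each cell being cut has at least $M$ points. A cell occupying positions $r+1,\dots,r'$ in a parent of size $\ell$ is assigned the interval $(r/\ell,r'/\ell]$, of length at most $2/M$. The product of the $d$ intervals assigned to $Z_i$ is a box $Q_i$ of volume $1/N$, and these boxes form a fixed partition of the unit cube. The ranking takes $O(dN\log N)$ operations. Put
\begin{equation*}
T=\sum_ic_i\;N\!\int_{Q_i}\hat w,\qquad\hat H=\int\hat w\otimes\hat w,
\end{equation*}
and reject for large $\langle T,\hat H^{-1}T\rangle$, using its exact null distribution given the fit.

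The population version of this ranking is Rosenblatt's transform $R$, whose $j$-th component is the conditional distribution function $F_j(x_j\mid x_{<j})$. It maps $F$ to the uniform distribution \cite{Ros52}. Convergence to $R$ is stated without proof in \cite{EP22}. We need it without any smoothness of the conditional distributions, and so prove it here.

\begin{theorem}
We have $T=\sum_ic_i\,w\circ R(Z_i)+o_{\Hnull}(1)$. The limiting power of the rank test is that of a $\chi^2_d$ test with non-centrality $\langle\vartheta,E_{\rm rank}\vartheta\rangle$, where $E_{\rm rank}=B^*H^{-1}B$ and $B=\E_F[(w\circ R)\otimes s]$.
\label{thm:sorting}
\end{theorem}

\begin{proof}
Lusin's theorem has the following consequence. If $U_N$ and $U_N'$ are both uniform on a cube and $U_N-U_N'\to0$ in probability, then $\operatorname{dist}(g(U_N),g(U_N'))\to0$ in probability, for every measurable $g$ with values in a separable metric space.

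Work under $\Hnull$. Let $i$ be a uniformly random index, $U=R(Z_i)$, and $\tilde U$ a uniform point of $Q_i$. Both are uniform on $[0,1]^d$. We show by induction on $j$ that $\tilde U_j-U_j\to0$ in probability.

Let $\mathcal C$ be the cell containing $i$ before stage $j$, and let $i'$ be uniform in $\mathcal C$. Given the data, $i'$ is again a uniform index, and it shares its first $j-1$ intervals with $i$. By induction, $R_{<j}(Z_i)-R_{<j}(Z_{i'})\to0$. For $X\sim F$, successive conditional quantiles recover $X_{<j}$ from $R_{<j}(X)$ almost surely. We may therefore apply the consequence of Lusin's theorem in the space of continuous distribution functions with the uniform norm, and obtain
\begin{equation*}
\E\,\big\|F_j(\cdot\mid Z_{i,<j})-F_j(\cdot\mid Z_{i',<j})\big\|_\infty\to0 .
\end{equation*}
So the average $\bar F$ of the conditional distribution functions over $\mathcal C$ has $\|\bar F-F_j(\cdot\mid Z_{i,<j})\|_\infty\to0$ in probability. (For $j=1$ this is trivial.) Now condition on $i$ and on the first $j-1$ coordinates of all observations, which determine $\mathcal C$. The $j$-th coordinates in $\mathcal C$ are then independent, so their empirical distribution function $\hat F$ has mean $\bar F$ and pointwise variance at most $1/(4M)$. Chebyshev's inequality at finitely many quantiles of $\bar F$, together with monotonicity, gives $\|\hat F-\bar F\|_\infty\to0$ in probability. Since $|\hat F(Z_{i,j})-\tilde U_j|\le2/M$, the induction is complete.

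By Lusin's theorem again and uniform integrability, $\E\|w(\tilde U)-w(U)\|^2\to0$. With Jensen's inequality and $\hat w\to w$ in $L^2$, the differences $\delta_i=N\int_{Q_i}\hat w-w\circ R(Z_i)$ therefore satisfy $N^{-1}\sum_i\|\delta_i\|^2\to0$ in probability. Given the unordered pooled sample, the labels are uniformly distributed, so $\sum c_i\delta_i$ has conditional second moment at most $(N-1)^{-1}\sum\|\delta_i\|^2$. This proves the expansion of $T$. The bound on the $\delta_i$ also shows that the $N$ weights have empirical covariance tending to $H$ and maximal norm $o(\sqrt N)$, in probability. By the permutation central limit theorem \cite{HS67}, the exact critical value tends to that of $\chi^2_d$, and \eqref{eq:lecam} gives the power.
\end{proof}

By \eqref{eq:expansion}, the null limit of $2\log\lambda_{\mathcal P}$ is $\sum_j\kappa_jW_j^2$, where the $W_j$ are independent standard normal variables and $\kappa_1,\dots,\kappa_d$ are the eigenvalues of $A^{-1}C$. Wilks' theorem holds exactly if $A=C$. The recalibrated test is based on $\langle S,C^{-1}S\rangle$. Since $\E_F[z\otimes s]=A$, as the next proof confirms, its non-centrality is $\langle\vartheta,E_{\rm lik}\vartheta\rangle$ with $E_{\rm lik}=AC^{-1}A$. The efficiency now depends on the direction of $\theta$, and its principal values are the eigenvalues of $E_{\rm lik}^{-1}E_{\rm rank}$. Their geometric mean obeys the same bound as before.

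\begin{theorem}
If every factor of the limiting fit in \eqref{eq:model} has a log-concave score, then for every $d$ and every $F$,
\begin{equation*}
\Big(\frac{\det E_{\rm rank}}{\det E_{\rm lik}}\Big)^{1/d}\ge\frac{27\,(\kappa_1\cdots\kappa_d)^{1/d}}{(2+\bar\kappa)^3},\qquad\bar\kappa=\frac{\kappa_1+\dots+\kappa_d}d .
\end{equation*}
In particular, suppose that Wilks' theorem holds at $F$. Then for any level and any target power, the ellipsoid of shifts at which the rank test misses the target has no greater volume than that of the likelihood-ratio test.
\label{thm:multi}
\end{theorem}

\begin{proof}
Let $L$ and $\mu$ belong to the limiting fit. The change of variables $x\mapsto L(x-\mu)$ leaves $R(X)$ unchanged, and transforms $A$, $C$, $\E_F[z\otimes s]$ and $E_{\rm rank}$ by the same congruence. We may thus assume that $z(x)=(z_1(x_1),\dots,z_d(x_d))$, so that $A$ is diagonal.

Let $J$ be a set of coordinates and $f_J$ the corresponding marginal density. Integrating $\partial_lf$ over the other coordinates shows that
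\begin{equation*}
\E_F[s_l\mid X_J]=0\quad(l\notin J),\qquad\E_F[s_l\mid X_J]=-\partial_lf_J/f_J\quad(l\in J).
\end{equation*}
With $J=\{j\}$ and \eqref{eq:parts}, this gives $\E_F[z\otimes s]=A$. With $J=\{1,\dots,j\}$ it shows that $B$ is lower triangular. It also shows that $\E_F[s_j\mid X_{\le j}]$ is the location score of the conditional distribution $F_j(\cdot\mid X_{<j})$, which therefore has finite Fisher information almost surely.

Let $a_j,v_j,b_j$ be the quantities of Theorem \ref{thm:main} for this conditional distribution and the $j$-th factor of the fit. They are functions of $X_{<j}$, with means $A_{jj}$, $C_{jj}$ and $B_{jj}$. Theorem \ref{thm:main}(a) does not require the score to be centered, so it applies conditionally. Jensen's inequality for the convex function $(x,y)\mapsto x^2/y$, $y>0$, and the argument in \eqref{eq:efficacy} give in turn
\begin{equation*}
B_{jj}\ge\frac{2A_{jj}^2}{2A_{jj}+C_{jj}-I_j},\qquad\frac{B_{jj}^2}{I_j}\ge\frac{27A_{jj}}{(2+C_{jj}/A_{jj})^3}.
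\end{equation*}
The ratios $C_{jj}/A_{jj}$ have average $\operatorname{tr}(A^{-1}C)/d=\bar\kappa$. Hence, comparing geometric and arithmetic means,
\begin{equation*}
\det E_{\rm rank}=\prod_j\frac{B_{jj}^2}{I_j}\ge\det A\cdot\Big(\frac{27}{(2+\bar\kappa)^3}\Big)^d,
\end{equation*}
while $\det E_{\rm lik}=\det A/(\kappa_1\cdots\kappa_d)$. The last assertion follows because the volume of $\{\langle\vartheta,E\vartheta\rangle<t\}$ is proportional to $(\det E)^{-1/2}$.
\end{proof}

\begin{corollary}
For every $F$ on $\R^d$ with finite variance and Fisher information, the sorting rank test with weights $\Phi^{-1}$ has geometric mean efficiency at least $1$ relative to Hotelling's $T^2$.
\end{corollary}

\begin{proof}
In the Gaussian model with fitted covariance, $A=C=(\Var_FX)^{-1}$.
\end{proof}

The geometric mean cannot be replaced by a bound in each direction.

\begin{example*}[A poor direction for sorting]
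Let $X_1$ have density $f_1(x)=\varphi(x)(1+\frac12\sin\omega x)$, where $\varphi=\Phi'$, and let $X_2=\cos\omega X_1+W$ with $W$ independent. For weights $\Phi^{-1}$,
\begin{equation*}
w\circ R(x)=\big(\Phi^{-1}\circ F_1(x_1),\ x_2-\cos\omega x_1\big),\qquad B=\begin{pmatrix}b&0\\t&1\end{pmatrix},\qquad t=\omega\,\E\sin\omega X_1\sim\frac\omega4
\end{equation*}
as $\omega\to\infty$. Both tails of $F_1$ are at least half those of $\Phi$. By concavity and symmetry of $h=\varphi\circ\Phi^{-1}$ we get $h(F_1)\ge\varphi/2\ge f_1/3$, and so $b\le3$. At $\vartheta=(1,-t)$ the rank test has non-centrality $b^2\le9$. Hotelling's test has non-centrality at least $t^2/3$, because $\operatorname{tr}\Var X\le3$. The efficiency in this direction tends to $0$, and by the corollary the efficiency in another tends to $\infty$.
\end{example*}

\section*{Considerations beyond Wilks' theorem}

This section shows that neither hypothesis of Theorem \ref{thm:main}(c) can be dropped, and then turns to the recalibrated test in location-scale models. When $z'>0$, the log-likelihood is strictly concave in $\mu$, or in $(\mu/\sigma,1/\sigma)$ if a scale $\sigma$ is fitted, so the likelihood equations identify the limiting fit. In the location-scale case we make an affine change of variables, which alters neither $\kappa$ nor $e$, so that the limiting fit is the generating density $p$. The equations then read
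\begin{equation}
\E_Fz(X)=0,\qquad\E_F[Xz(X)]=1 .
\label{eq:mle}
\end{equation}

\subsection*{Sharpness of the hypotheses}

\begin{theorem}
\begin{enumerate}[label=(\alph*)]
\item Let $p$ be non-Gaussian with a log-concave score. For every $\kappa\neq1$ in $(0,\infty)$ there is an $F$ with $\E_Fz=0$, $v/a=\kappa$ and $e<1$.
\item Let $p(x)=\exp(\beta x-e^x)/\Gamma(\beta)$ with $0<\beta<1$. Then there is an $F$ with $\E_Fz=0$, $\kappa=1$ and $e<1$.
\end{enumerate}
\label{thm:sharp}
\end{theorem}

\begin{proof}
(a) Take $f\propto p^{1/\kappa}$. Since $\nu$ has exponentially bounded tails, $p(x)=\int_{z(x)}^\infty y\,\nu(y)\dd y$ decays at least exponentially in $|z(x)|$. As all positive powers of the log-concave density $p$ are integrable, $v<\infty$. We have $s=z/\kappa$, so $\E_Fz=0$ and $a=v/\kappa$, and $e$ is the squared correlation of $w\circ F$ and $z$ under $F$.

Suppose that $e=1$. Then $z(\tilde x)=tz(x)$ for some $t>0$, where $\tilde x=P^{-1}\circ F(x)$. Integrating this identity against $f$ over $(x,\infty)$ gives $p(\tilde x)=t\kappa f(x)$, and differentiating it then gives $z'(\tilde x)=t^2\kappa z'(x)$. So $V=z'\circ z^{-1}$ satisfies $V(ty)=t^2\kappa V(y)$ on the range of $z$, which multiplication by $t$ maps onto itself. At $y=0$ we find $t^2\kappa=1$. Thus $t\ne1$ and $V(ty)=V(y)$, and continuity at $0$ makes $V$ constant. This means that $p$ is Gaussian.

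(b) Here $z=e^x-\beta$ and $I=\beta$. Let $\xi\sim p$, and let $F$ be the law of $X=\xi+u(\xi)$, where $u\in C_c^\infty(\R)$ and $|u'|<1$. Then $b=\E[e^\xi/(1+u')]$, and
\begin{equation*}
\Psi(u):=2b-I-2a+v=\E\Big[\frac{2e^\xi}{1+u'}-2(1+\beta)e^{\xi+u}+e^{2\xi+2u}\Big]+\beta^2-\beta .
\end{equation*}
Under the two constraints $\E e^X=\beta$ and $\E e^{2X}=\beta^2+\beta$, we have $\E_Fz=0$ and $a=v=I$. Then $e=(b/\beta)^2$ and $\Psi=2(b-\beta)$, so it suffices to make $\Psi$ negative subject to the constraints.

We have $\Psi(0)=0$, and the linear term of $\Psi$ is $-2\int(e^xp\,u)'=0$. Its quadratic term is
\begin{equation*}
q(u)=\E\big[2e^\xi(u')^2-(1+\beta)e^\xi u^2+2e^{2\xi}u^2\big].
\end{equation*}
For $u(x)=e^{-(1+\beta)x/2}\chi(x+\ell)$ with $\chi\in C_c^\infty$, letting $\ell\to\infty$ gives
\begin{equation*}
\Gamma(\beta)\,q(u)\longrightarrow2\int(\chi')^2-\frac{1-\beta^2}2\int\chi^2,
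\end{equation*}
which is negative for a sufficiently wide bump $\chi$. Three such functions with disjoint supports span a space on which $q$ is negative definite. This space contains a $u\ne0$ satisfying the linearized constraints $\E[e^\xi u]=\E[e^{2\xi}u]=0$. Fix a two-dimensional subspace of $C_c^\infty$ on which these two functionals are independent. By the implicit function theorem, it contains a correction $u_t=O(t^2)$ such that $tu+u_t$ satisfies both constraints exactly. Then $\Psi(tu+u_t)=t^2q(u)+O(t^3)<0$ for small $t\neq0$.
\end{proof}

Part (a) is a version of Mikulski's theorem, localized at each value of $\kappa$. Together with Theorem \ref{thm:main}, it shows that in a non-Gaussian location model with log-concave score, $\kappa=1$ is the only value at which ranks are guaranteed to win. Taking $\kappa<1$ and $|\theta|$ large in \eqref{eq:limits}, it also shows that some cap is needed in Corollary \ref{cor:dichotomy}; we do not claim that ours is the best. Part (b) shows that among gamma models, the conclusion of Theorem \ref{thm:main}(c) holds if and only if the score is log-concave.

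\subsection*{The worst case for Wilcoxon's test}

Recalibration can thus give the likelihood ratio an advantage. In the logistic model we can say exactly how large it may be, and the answer is the same as for the $t$-test.

\begin{theorem}
Relative to the recalibrated likelihood-ratio test of the logistic location-scale model, Wilcoxon's test has $\inf_Fe=108/125$.
\end{theorem}

\begin{proof}
Here $a=(1-v)/2$, $b=2\int f^2$ and $I=1/3$, so $\kappa=2v/(1-v)$ and $e=48v\,(\int f^2)^2/(1-v)^2$. Since $xz=2z\operatorname{artanh}z\ge2z^2+\frac23z^4$, \eqref{eq:mle} gives $2v+\frac23v^2\le1$. Hence $v<4/9$ and $\kappa<8/5$. If $v\ge1/5$, then $\kappa\ge1/2$, and Theorem \ref{thm:main}(b) gives $e\ge108/125$.

For $v<1/5$ we adapt the parabola of \cite{HL56}. By Cauchy--Schwarz and the substitution $z=\sqrt{5v}\,t$,
\begin{equation*}
(4v)^2\le\Big(\int f\,(5v-z^2)_+\Big)^2\le2(5v)^{5/2}K(v)\int f^2,\qquad K(v)=\int_{-1}^1\frac{(1-t^2)^2}{1-5vt^2}\dd t .
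\end{equation*}
This rearranges to $e\ge\frac{108}{125}\big(\frac{16/15}{(1-v)K(v)}\big)^2$. The Taylor coefficients $K_j=16\cdot5^j/((2j+1)(2j+3)(2j+5))$ of $K$ satisfy $K_j\ge K_{j-1}$ for $j\ge2$. So $(1-v)K(v)$ is convex on $[0,1/5]$. It equals $16/15$ at both ends, and hence $e\ge108/125$.

For sharpness, let $g$ be a symmetric, compactly supported density with unit variance and finite Fisher information. Mix $\sigma^{-1}g(\cdot/\sigma)$ with total mass $\sigma^3$ split equally between $\mathcal N(\pm\ell,1)$, and choose $\ell$ so that \eqref{eq:mle} holds. As $\sigma\to0$ we have $v\sim\sigma^2/4$ and $\int f^2\sim\sigma^{-1}\int g^2$. Thus $e\to12(\int g^2)^2$, which approaches $108/125$ as $g$ approaches a parabolic density in $L^2$.
\end{proof}

\subsection*{Non-Gaussian models in which ranks always win}

The counterexamples of Theorem \ref{thm:sharp}(a) keep the scale of the model fixed. Once the scale is fitted by maximum likelihood, the unconditional Chernoff--Savage property no longer characterizes the Gaussian model.

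\begin{theorem}
Let $\mathcal P$ be the location-scale model generated by a density $p$ whose score satisfies $1\le z'\le1+\epsilon$ and $|z''|\le\epsilon$, with $\epsilon=3/10$. Then $e\ge1$ for every $F$ of finite variance and Fisher information, with equality only for $F\in\mathcal P$.
\label{thm:open}
\end{theorem}

\begin{proof}
We start from the quantile coupling, as \cite{GW68} does in the Gaussian case. Let $X\sim F$ satisfy \eqref{eq:mle}, and put
\begin{equation*}
\xi=P^{-1}\circ F(X)\sim P,\qquad\rho=f(X)/p(\xi),\qquad\Delta=z(X)-z(\xi),\qquad D=\E\Delta^2 .
\end{equation*}
Then $\E\Delta=0$, $|X-\xi|\le|\Delta|$ and $b=\E[z'(\xi)\rho]$. The function $\phi=p\circ P^{-1}\circ F$ has $\phi'=-(w\circ F)f$, so \eqref{eq:parts} gives $\E[z(X)z(\xi)]=\int z'\phi\ge\E[z'(X)/\rho]$. Adding these, and using that $\sqrt{z'}$ is $\epsilon/2$-Lipschitz,
\begin{equation*}
b+\E[z(X)z(\xi)]\ge2\,\E\sqrt{z'(X)z'(\xi)}=a+I-\E\Big(\sqrt{z'(X)}-\sqrt{z'(\xi)}\Big)^2\ge a+I-\frac{\epsilon^2D}4 .
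\end{equation*}
Since $2\,\E[z(X)z(\xi)]=v+I-D$, it follows that
\begin{equation}
\frac{b^2}I\ge2b-I\ge2a-v+\Big(1-\frac{\epsilon^2}2\Big)D=\frac{a^2}v-\frac{(v-a)^2}v+\Big(1-\frac{\epsilon^2}2\Big)D .
\label{eq:gain}
\end{equation}

It remains to bound the failure $v-a$ of Wilks' theorem, and this is where the fitted scale enters. Let $r(x)=z(x)-x$, so that $r$ and $r'$ are both $\epsilon$-Lipschitz. By \eqref{eq:mle}, $v-a=\E[z(X)r(X)-r'(X)]$, and by \eqref{eq:parts} the same expression vanishes with $\xi$ in place of $X$. Subtracting,
\begin{equation*}
v-a=\E\big[z(X)\big(r(X)-r(\xi)\big)\big]+\Cov\big(\Delta,r(\xi)\big)-\E\big[r'(X)-r'(\xi)\big].
\end{equation*}
Because $z'\ge1$, we have $\Var\xi\le\Cov(\xi,z(\xi))=1$ and $v\ge\Cov(X,z(X))=1$. Each of the three terms is therefore at most $\epsilon\sqrt{vD}$ in absolute value. So $(v-a)^2/v\le9\epsilon^2D$, and \eqref{eq:gain} becomes
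\begin{equation*}
\frac{b^2}I-\frac{a^2}v\ge\Big(1-\frac{19}2\epsilon^2\Big)D=0.145\,D .
\end{equation*}
Finally, $D=0$ only if $F=P$.
\end{proof}

\begin{example*}[Bounded signal in Gaussian noise]
Let $p$ be the density of $W+\Xi$, where $\Xi$ is independent of $W$ and has any distribution on an interval of length $\ell\le0.9$. Then $1-z'$ and $-z''$ are the second and third conditional cumulants of $\Xi$ given $W+\Xi$, so $1-\ell^2/4\le z'\le1$ and $|z''|\le\ell^3/4$. After multiplying the variable by $(1-\ell^2/4)^{1/2}$, the hypotheses of Theorem \ref{thm:open} hold. The rank test of any such model is never less efficient than its recalibrated likelihood-ratio test.
\end{example*}

\section*{Conclusion}

The recommendation of \cite{EP22} to prefer ranks to likelihood ratios has a precise form under misspecification. For shift models with log-concave scores, the usual likelihood-ratio test can beat its rank analogue at conventional powers only by exceeding its level, and where its level is right it is strictly less efficient unless the model is true. In any dimension, ranks obtained by sorting retain this efficiency bound in geometric mean. The recommendation does not hold without conditions: recalibration can give the likelihood ratio an advantage, and gamma models of shape below $1$ can have one even when Wilks' theorem holds.

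Log-concavity is sufficient but not necessary, since the densities in Theorem \ref{thm:open} need not satisfy it, and we have not characterized all models in which ranks prevail. Multivariate working models with non-linear dependence, and alternatives other than shifts on a known scale, also remain open.

\end{document}
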